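\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DT}{\Delta_\Theta}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\acth}{\hat{a}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Generalized Mixability and Constant Regret\\ via a One-Step Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reid, Frongillo, Williamson and Mehta proved that if a loss is mixable with
respect to an entropy $\Phi$, then a player with prior $\mu$ can hold its regret
against each expert $\theta$ to at most $D_\Phi(\delta_\theta,\mu)$. We give a
one-paragraph proof of this theorem. Once it is stated for mixtures of experts,
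the regret bound serves as its own induction hypothesis: the player invokes
mixability at the mixture against which the bound is currently tightest. The
proof uses no convex conjugate, update formula, three-point identity or
telescoping sum. It needs $\Phi$ to be differentiable only at the prior, and it
extends to losses that take infinite values.
\end{abstract}

\section{Introduction}

A forecaster who combines the advice of several experts would like to fall
behind the best of them by no more than a fixed amount, however long the game
lasts. Vovk~\cite{Vovk90,Vovk98} showed that this is possible for mixable
losses. Reid, Frongillo, Williamson and Mehta~\cite{RFWM14} read Vovk's condition
as a statement about the Kullback--Leibler divergence, replaced that divergence
with a general Bregman divergence, and proved that the guarantee survives. Their
argument follows a sequence of mixtures through a dual space. We show that there
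is no need to relate one mixture to the next. It is enough to check that a player
who has met the bound so far can meet it for one more round.

\subsection{$\Phi$-Mixability in Games With Expert Advice}

Fix a finite set $\Theta$ of experts, arbitrary sets $X$ of outcomes and $\acts$
of actions, and a loss $\ell:\acts\to\R^X$. In round $t$ the experts announce
$A^t\in\acts^\Theta$, the player chooses $\acth^t\in\acts$, and an outcome $x^t$
is disclosed. The player pays $\ell_{x^t}(\acth^t)$, and the experts pay the
entries of the vector
$\ell_{x^t}(A^t):=(\ell_{x^t}(A^t_\theta))_{\theta\in\Theta}$.

We write $\DT$ for the simplex of distributions, or \emph{mixtures}, on $\Theta$
and $\delta_\theta$ for its vertices. An \emph{entropy} is a convex, lower
semi-continuous function $\Phi:\DT\to\R$. Its Bregman divergence $D_\Phi$ is
recalled in \S\ref{sub:defn}.

\begin{definition}[$\Phi$-mixability \cite{RFWM14}]\label{def:mix}
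The loss $\ell$ is \emph{$\Phi$-mixable} if each pair $A\in\acts^\Theta$,
$\pi\in\DT$ admits an action $\acth\in\acts$ with
\begin{equation}\label{eq:mix}
  \ell_x(\acth)\le\inner{\nu,\ell_x(A)}+D_\Phi(\nu,\pi)
  \qquad\text{for all }x\in X,\ \nu\in\DT.
\end{equation}
\end{definition}

The following is the main theorem of that paper. Its authors define
$D_\Phi(\cdot,\mu)$ through $\nabla\Phi(\mu)$, and we make the existence of this
gradient explicit.

\begin{theorem}[{\cite[Theorem 2]{RFWM14}}]\label{thm:rfwm}
Let $\ell$ be $\Phi$-mixable and let $\Phi$ be differentiable at $\mu\in\DT$. The
player has a strategy which guarantees, whatever the outcomes and the experts'
predictions, that for every $T$ and every $\theta\in\Theta$
\[
  \sum_{t=1}^T\ell_{x^t}(\acth^t)
  \le\sum_{t=1}^T\ell_{x^t}(A^t_\theta)+D_\Phi(\delta_\theta,\mu).
\]
\end{theorem}

\subsection{Contributions}

Our contribution is the proof in Appendix~\ref{app:main}. It consists of one
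chain of inequalities, starts from the definitions, and establishes
Theorem~\ref{thm:rfwm} against all mixtures of experts
(Theorem~\ref{thm:main}). We compare it with the other available arguments in
\S\ref{sub:compare}.

Two further results show that nothing is lost by this route. The same chain
gives the bound for the particular algorithm of~\cite{RFWM14}
(Theorem~\ref{thm:gaa}). It also handles infinite losses and priors that exclude
some experts (Theorem~\ref{thm:faces}). Neither result is needed for
Theorem~\ref{thm:rfwm}.

\subsection{Related Work}

The proof by duality first appeared in the work of Reid, Frongillo and
Williamson~\cite{RFW14}. They noted that it bounds the regret against every
mixture, and that this stronger bound reduces to $\Phi$-mixability when $T=1$.
That remark is our point of departure. The conference version~\cite{RFWM15}
of~\cite{RFWM14} also relates $\Phi$-mixability to potential-based methods and a
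Blackwell-like condition. Mhammedi and Williamson~\cite{MW18} extended the theorem
to infinite losses under smoothness assumptions. We adopt their use of
directional derivatives in the definition of $D_\Phi$.

The ingredients of our proof are standard. The mixture we select is that of
follow the regularized leader (FTRL). Analyses of FTRL routinely use the facts
that a Bregman divergence ignores affine terms and that an objective grows away
from its minimizer by at least its divergence. The treatment closest to ours is
that of Joulani, Gy\"orgy and Szepesv\'ari~\cite{JGS17}. The corresponding tool
for mirror descent~\cite{BT03} is the three-point identity of Chen and
Teboulle~\cite{CT93}. Proving a regret bound by maintaining an invariant is also
classical. For Shannon entropy, our invariant is equivalent to the exponential
one in~\cite[Chapter 3]{CBL06} and~\cite[\S2]{CKZV10}. We claim only the
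arrangement of these ideas into a shorter proof.

\section{Constant Regret via the Slack in the Bound}

This section fixes the meaning of the divergence and then describes the strategy.
Both the strategy and its analysis are read off from the inequality to be proved.

\subsection{Definitions and Notation}\label{sub:defn}

For a convex $f:\DT\to\R$ and $\nu,\pi\in\DT$, set\footnote{If entropies are
allowed the value $+\infty$, read everything on the effective domain of $\Phi$.
The minimizers used below lie in it, and the bound is void outside it.}
\begin{align}
  f'(\pi;\nu-\pi)
    &:=\lim_{s\downarrow0}\frac{f(\pi+s(\nu-\pi))-f(\pi)}{s},\notag\\
  D_f(\nu,\pi)&:=f(\nu)-f(\pi)-f'(\pi;\nu-\pi).\label{eq:div}
\end{align}
By convexity the quotient is non-decreasing in $s$, and at $s=1$ it equals
$f(\nu)-f(\pi)$. So the limit exists and $D_f$ takes values in $[0,\infty]$. An
affine function contributes zero to \eqref{eq:div}, so adding one to $f$ leaves
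$D_f$ unchanged.

We call $f$ \emph{differentiable at} $\pi$ if some vector $\nabla f(\pi)$
satisfies $f'(\pi;\nu-\pi)=\inner{\nu-\pi,\nabla f(\pi)}$ for all $\nu\in\DT$.
The point $\pi$ may lie on the boundary. In this case \eqref{eq:div} is the usual
Bregman divergence, and $D_f(\cdot,\pi)$ is $f$ plus an affine function.

\subsection{Mixing Where the Bound Is Tightest}

\begin{definition}[Slack and the least-slack strategy]\label{def:slack}
Given a prior $\mu$, the player's \emph{slack} against $\nu\in\DT$ after $t$
rounds is
\[
  S_t(\nu):=D_\Phi(\nu,\mu)
  +\sum_{i=1}^t\inner{\nu,\ell_{x^i}(A^i)}-\sum_{i=1}^t\ell_{x^i}(\acth^i).
\]
In round $t$, the \emph{least-slack strategy} takes any minimizer $\pi$ of
$S_{t-1}$ and plays any action satisfying \eqref{eq:mix} for $A^t$ and $\pi$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\ell$ be $\Phi$-mixable and let $\Phi$ be differentiable at $\mu\in\DT$. The
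least-slack strategy is well defined and guarantees $S_T\ge0$ for every $T$. That
is,
\begin{equation}\label{eq:main}
  \sum_{t=1}^T\ell_{x^t}(\acth^t)
  \le\sum_{t=1}^T\inner{\nu,\ell_{x^t}(A^t)}+D_\Phi(\nu,\mu)
\end{equation}
for all $\nu\in\DT$. Theorem~\ref{thm:rfwm} is the case $\nu=\delta_\theta$.
\end{theorem}

Appendix~\ref{app:main} contains the proof, which has a simple picture behind it.
The slack is a tilted copy of $\Phi$, so $D_\Phi(\nu,\pi)$ is the height of its
graph at $\nu$ above its tangent at $\pi$. Mixability lets the player choose a
tangent and ensures that the graph will not drop below that tangent in the coming
round. A non-negative function has a non-negative tangent at its lowest point, so
the player chooses that one.

\begin{example}\label{ex:shannon}
Take $\Phi(\nu)=\eta^{-1}\sum_\theta\nu_\theta\log\nu_\theta$ and a prior of full
support, and let $R^t_\theta$ be the regret against expert $\theta$ after $t$
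rounds. The slack is least at $\pi_\theta\propto\mu_\theta e^{\eta R^t_\theta}$,
where it equals $-\eta^{-1}\log\sum_\theta\mu_\theta e^{\eta R^t_\theta}$. The
strategy is therefore Vovk's aggregating algorithm, and $S_t\ge0$ is the familiar
invariant $\sum_\theta\mu_\theta e^{\eta R^t_\theta}\le1$.
\end{example}

No extra hypothesis is hidden in our treatment of the boundary. Mixability is
invoked only at minimizers of $\Phi$ plus an affine function, and $\Phi$ has a
subgradient at any such point. The meaning given to $D_\Phi(\cdot,\pi)$ where
$\Phi$ has infinite slope is thus immaterial. In particular, suppose $\Phi$ is
\emph{Legendre}: differentiable and strictly convex in the relative interior, with
a gradient along the simplex whose norm tends to infinity at the boundary. Such a
function has no subgradient on the boundary~\cite[Theorem 26.1]{Rock70}, so only
interior $\pi$ occur.

For a Legendre $\Phi$ and a prior $\mu$ on the boundary, the appendix
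of~\cite{RFWM14} takes $D_\Phi(\nu,\mu)=\infty$ whenever $\nu\ne\mu$. With that
convention the bound in Theorem~\ref{thm:rfwm} is void unless
$\mu=\delta_\theta$, when copying expert $\theta$ attains it. A more informative
bound for boundary priors is given in \S\ref{sub:faces}.

\section{Properties of the Argument}

We now connect the strategy to the algorithm of Reid et al., allow infinite
losses, and identify the steps of the earlier proofs that have been removed.

\subsection{The Generalized Aggregating Algorithm}

The \emph{generalized aggregating algorithm} (GAA) of~\cite{RFWM14} starts from
$\mu^0=\mu$. In round $t$ it plays an action satisfying \eqref{eq:mix} for $A^t$
and $\mu^{t-1}$, and then moves to
\begin{equation}\label{eq:gaa}
  \mu^t\in\argmin_{\nu\in\DT}\;
  \inner{\nu,\ell_{x^t}(A^t)}+D_\Phi(\nu,\mu^{t-1}).
\end{equation}

For Legendre entropies this is the least-slack strategy. Indeed, $\mu$ minimizes
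$S_0$. If $\mu^{t-1}$ minimizes $S_{t-1}$ then it is interior, so the directional
derivatives of $S_{t-1}$ vanish there and
$S_{t-1}=S_{t-1}(\mu^{t-1})+D_\Phi(\cdot,\mu^{t-1})$. Hence $S_t$ differs by a
constant from the objective in \eqref{eq:gaa}.

For other entropies the two rules may separate after reaching the boundary. The
GAA still satisfies the bound whenever the gradients in its original definition
exist.

\begin{theorem}\label{thm:gaa}
If $\ell$ is $\Phi$-mixable and $\Phi$ is differentiable at
$\mu^0,\dots,\mu^{T-1}$, then the GAA satisfies \eqref{eq:main} for all
$\nu\in\DT$.
\end{theorem}

The proof, in Appendix~\ref{app:gaa}, is the usual mirror descent argument
expressed in terms of slack.

\subsection{Infinite Losses and Boundary Priors}\label{sub:faces}

An expert who has suffered an infinite loss places no further constraint on the
player. We can therefore discard that expert and minimize the slack over the face
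of $\DT$ spanned by those who remain. As usual, $0\cdot\infty=0$.

\begin{theorem}\label{thm:faces}
Let $\ell:\acts\to(-\infty,\infty]^X$ be $\Phi$-mixable. Let $F$ be a face of
$\DT$, possibly $\DT$ itself, and suppose the restriction of $\Phi$ to $F$ is
differentiable at $\mu\in F$. Then some strategy guarantees \eqref{eq:main} for
all $T$ and all $\nu\in F$.
\end{theorem}

See Appendix~\ref{app:faces} for the proof. For Shannon entropy we may take $F$
to be spanned by the support of $\mu$. Since $D_\Phi(\cdot,\mu)$ is infinite off
this face, every prior and every comparator is covered.

The theorem of Mhammedi and Williamson~\cite{MW18} for infinite losses assumes
finitely many outcomes, a twice differentiable Bayes risk, and differentiability
of $\Phi$ within every face. Theorem~\ref{thm:faces} needs none of these, although
it concerns the least-slack strategy whereas theirs concerns the GAA.

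\subsection{Comparing the Proofs}\label{sub:compare}

We know three other routes to Theorem~\ref{thm:rfwm}. The first is the published
one. The other two come from specializing standard analyses in online
optimization, and are the shortest alternatives we know. Write
$v^t=\ell_{x^t}(A^t)$.

\paragraph{Duality.}
The proof in~\cite{RFWM14} expresses the mixability bound as a difference of two
values of the conjugate $\Phi^*$. It solves \eqref{eq:gaa} in dual coordinates
with a Lagrange multiplier, and removes the multiplier by translation invariance
of $\Phi^*$. These are its Lemmas 2, 3 and 1. It then telescopes and converts the
result back into a divergence.

\paragraph{Mirror descent.}
One evaluates \eqref{eq:mix} at the next iterate $\mu^t$, and combines it with the
optimality condition for \eqref{eq:gaa} and the three-point
identity~\cite{CT93,BT03}:
\begin{gather*}
  \inner{\nu-\mu^t,\;v^t+\nabla\Phi(\mu^t)-\nabla\Phi(\mu^{t-1})}\ge0,\\
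  \begin{split}
  &\inner{\nu-\mu^t,\;\nabla\Phi(\mu^t)-\nabla\Phi(\mu^{t-1})}\\
  &\qquad=D_\Phi(\nu,\mu^{t-1})-D_\Phi(\nu,\mu^t)-D_\Phi(\mu^t,\mu^{t-1}).
  \end{split}
\end{gather*}
The last divergence cancels and the other two telescope. The final term of the
sum is then discarded.

\paragraph{FTRL.}
With $\mu^t$ now denoting the FTRL iterates, one first proves the forward regret
bound (cf.~\cite[\S3.3]{JGS17})
\[
  \sum_{t=1}^T\inner{\mu^t-\nu,v^t}
  \le D_\Phi(\nu,\mu)-\sum_{t=1}^TD_\Phi(\mu^t,\mu^{t-1})
\]
by comparing successive minimizers and summing. One then adds \eqref{eq:mix},
evaluated at each $\mu^t$, to cancel the divergences between iterates.

\medskip
All three routes pass through the infimum over $\nu$ in \eqref{eq:mix}. Each then
needs a separate argument, linking two consecutive mixtures, to add these infima
up. Our proof never takes the infimum. It uses the same $\nu$ in the hypothesis
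\eqref{eq:mix} and the conclusion \eqref{eq:main}, so the linking step
disappears. What remains is the first-order condition at a minimizer, which each
of the other proofs also uses. Table~\ref{tab:compare} summarizes the comparison.

\begin{table}[t]\centering\small
\caption{What each proof of Theorem~\ref{thm:rfwm} uses in addition to a
first-order condition.\label{tab:compare}}
\medskip
\begin{tabular}{@{}llccl@{}}
\toprule
 & Intermediate & Iterates & Telescoping & Gradient\\
Proof & result & per step & sum & needed at\\
\midrule
Duality & three lemmas & two & yes & every iterate\\
Mirror descent & three-point identity & two & yes & every iterate\\
FTRL & forward regret bound & two & yes & the prior\\
This paper & none & one & no & the prior\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Open Questions}

$\Phi$-mixability is the one-round case of the regret bound, and any position
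with non-negative slack is at least as good as the start of a fresh game from
some prior. Constant regret follows from these two observations. The induction
step does not ask how the position was reached. The player may therefore use any
action that keeps the slack non-negative for every outcome, and another such
action will always be available in the next round.

\subsection{Is a Gradient Needed at the Prior?}

The proof uses only that $S_0$ is non-negative and equals $\Phi$ plus an affine
function. If $\Phi$ has a kink at $\mu$, it thus gives \eqref{eq:main} with
$\Phi(\nu)-\Phi(\mu)-\inner{\nu-\mu,g}$ in place of $D_\Phi(\nu,\mu)$, for any
subgradient $g$ at $\mu$ fixed in advance. The divergence \eqref{eq:div} can be
smaller, since it selects the best subgradient separately for each $\nu$. Such
priors lie outside the setting of~\cite{RFWM14}, and our argument does not decide
whether the smaller bound is always attainable.

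\appendix
\section{Appendix}

\subsection{Proof of Theorems~\ref{thm:rfwm} and~\ref{thm:main}}\label{app:main}

\begin{proof}
We show by induction that $S_t\ge0$ on $\DT$. Convexity gives
$S_0=D_\Phi(\cdot,\mu)\ge0$. Suppose $S:=S_{t-1}\ge0$. Since $S$ is $\Phi$ plus
an affine function, it has the same divergence as $\Phi$ and, being lower
semi-continuous, a minimizer $\pi$ on the compact set $\DT$. The player chooses
$\acth^t$ satisfying \eqref{eq:mix} for $A^t$ and $\pi$. Then for every outcome
$x^t$ and every $\nu\in\DT$,
\begin{equation}\label{eq:chain}
\begin{split}
  \ell_{x^t}(\acth^t)-\inner{\nu,\ell_{x^t}(A^t)}
  &\le D_\Phi(\nu,\pi)\\
  &=S(\nu)-S(\pi)-S'(\pi;\nu-\pi)\;\le\;S(\nu),
\end{split}
\end{equation}
because $S(\pi)\ge0$ by hypothesis and $S'(\pi;\nu-\pi)\ge0$ at a minimizer. The
right end of this chain minus its left end is $S_t(\nu)$, so $S_t\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gaa}}\label{app:gaa}

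\begin{proof}
Let $S_t$ be the slack of the GAA. We show that $S_t\ge D_\Phi(\cdot,\mu^t)$,
which suffices since divergences are non-negative. Equality holds at $t=0$. Given
the claim for $t-1$, put
\[
  G(\nu):=D_\Phi(\nu,\mu^{t-1})+\inner{\nu,\ell_{x^t}(A^t)}-\ell_{x^t}(\acth^t),
\]
so that $G\le S_t$. This function is $\Phi$ plus an affine function. It is
non-negative by the choice of $\acth^t$, and $\mu^t$ minimizes it by
\eqref{eq:gaa}. The last two steps of \eqref{eq:chain}, with $G$ and $\mu^t$ in
place of $S$ and $\pi$, give $D_\Phi(\cdot,\mu^t)\le G\le S_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:faces}}\label{app:faces}

\begin{proof}
Let $F_t$ be the face of $F$ spanned by those of its experts whose first $t$
losses are finite, so that $F=F_0\supseteq F_1\supseteq\cdots$. For
$\nu\in F\setminus F_T$ the right side of \eqref{eq:main} is $+\infty$. In
particular, the player may act arbitrarily once $F_t$ is empty. It remains to show
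that, while $F_t$ is non-empty, the player can keep its first $t$ losses finite
and $S_t\ge0$ on $F_t$. This holds at $t=0$.

Assume it holds at $t-1$. On $F_{t-1}$ the function $S:=S_{t-1}$ is non-negative
and equals $\Phi$ plus a finite affine function. Let $\pi$ minimize it over that
face, and play an action satisfying \eqref{eq:mix} for $A^t$ and $\pi$. For
$\nu\in F_{t-1}$ the segment from $\pi$ to $\nu$ stays in the face, so the last
two steps of \eqref{eq:chain} give $D_\Phi(\nu,\pi)\le S(\nu)$. Hence
\[
  \ell_{x^t}(\acth^t)\le\inner{\nu,\ell_{x^t}(A^t)}+S(\nu).
\]
For $\nu\in F_t$ the right side is finite. Thus the player's loss is finite and
$S_t(\nu)\ge0$.
\end{proof}

\end{document}
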